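# Generalized Hoeffding–Sobol Decomposition Outside an Event of Small Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a model with $p$ dependent inputs whose law has a density with respect to the product of its marginals. Nothing is assumed on the size of this density or on its support. The generalized Hoeffding–Sobol decomposition may then fail to exist. We prove that it is restored by conditioning the inputs on a suitable event of probability at least $1-\varepsilon$, which does not depend on the model. Under the conditional law, all ANOVA spaces are closed, and every integrable model has a hierarchically orthogonal decomposition given by linear maps that are bounded on every $L^q$. If the mutual information of the inputs is at most $I$, the bounds depend only on $p$, $I$ and $\varepsilon$. The decomposition need not be unique, and our bounds are very large. Examples show that neither the conditioning, nor the density, nor the dependence on $I$ can be dropped.

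## 1 Introduction

Variance-based sensitivity analysis (SA) starts from an expansion of the output of a model into main effects and interactions. For independent inputs, the expansion is due to Hoeffding [10], and the variances of its terms give the Sobol indices [19]. For dependent inputs, Stone [20] and Hooker [11] replaced orthogonality by hierarchical orthogonality: each term is orthogonal to all functions of a strict subset of its variables. Chastaing, Gamboa and Prieur [3] proved that this hierarchically orthogonal functional decomposition (HOFD) exists and is unique when the joint density dominates a multiple of certain products of its marginals. They derived sensitivity indices from it.

This lower bound is restrictive. It excludes correlated Gaussian vectors, as well as inputs linked by an inequality constraint (see Owen and Prieur [15]). Il Idrissi *et al.* [12] replaced it by a condition on the $\sigma$-fields of the inputs, together with the positivity of a matrix of angles. That positivity already fails for some nondegenerate Gaussian vectors in dimension three [22]. Ferrere *et al.* gave explicit decompositions for densities bounded above and below on a box [6], and for categorical inputs [7].

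The obstacle is that a sum of spaces $L^2(X_u)$ need not be closed (see Rüschendorf and Thomsen [17]). Closedness, or a compactness property implying it, is therefore also assumed in the study of backfitting [2] and of iterative proportional fitting [5]. For finitely many categories the sums are closed, but the decomposition may be arbitrarily ill conditioned.

We show here that, as soon as the inputs have a density, the whole obstacle lies in an event of arbitrarily small probability. Once this event is removed, the HOFD exists and is stable. The removal adds no mass, so the model is never evaluated at impossible inputs. Moreover, the stability constant is the same for all laws of $p$ inputs with mutual information at most $I$, whatever their state spaces and supports. A lower bound on the density is thus replaced by an upper bound on its entropy.

For two inputs with finitely many values, this is a form of the expander decomposition of graphs: after a few edges are deleted, each connected component has a spectral gap [13]. With three or more inputs, ill conditioning need not come from a sparse cut, and the constant can be exponential in $1/\varepsilon$. We know of no earlier result of this kind for $p\ge3$. In particular, we obtain a spectral gap theorem for dense partite simplicial complexes of any dimension.

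The proof borrows from hypergraph regularity. Lemma 3 is a randomized form of the regular approximation lemma of Rödl and Schacht [16], proved by an energy increment as in Tao [21]. Estimate (7) is a standard counting lemma (see also Gowers [8]). The fact that small conditional correlations give a nearly orthogonal decomposition, used in Lemma 2, appears in various forms in [4, 9, 12]. Our contribution is a covering by stable pieces that survives later deletions, and an elimination procedure that glues these pieces together. We prove all the regularity statements that we need.

Section 2 states the main result, Theorem 1, and defines the indices. Section 3 shows by examples that its restrictions are needed. Section 4 deals with computation, and Section 5 concludes. Proofs are gathered in the Appendix.

## 2 Generalized decomposition and application to SA

### 2.1 Notation and assumptions

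Let $\mathcal P=\{1,\dots,p\}$ and let $S$ be the family of its subsets. The symbol $\subset$ denotes strict inclusion. A family $T\subseteq S$ is *hierarchical* if it contains all subsets of its members.

The input $X_i$ takes values in an arbitrary measurable space $\Omega_i$ and has law $\nu_i$. We write $\Omega_u=\prod_{i\in u}\Omega_i$ and $\nu_u=\bigotimes_{i\in u}\nu_i$, and we omit the index when $u=\mathcal P$. The law of $X$ is $P$, and the output is $Y=\eta(X)$. Our only assumption is

$$P\ll\nu,\qquad \rho:=dP/d\nu. \tag{C.1}$$

It holds whenever $P$ is dominated by some product of $\sigma$-finite measures. The mutual information of the inputs is $\mathcal I(P)=\int\rho\log\rho\,d\nu\in[0,\infty]$.

For a finite measure $\mu$, let $H_u(\mu)$ be the subspace of $L^2(\mu)$ made of functions of $x_u$. Set

$$H_u^0(\mu)=\{h\in H_u(\mu): h\perp H_v(\mu)\ \text{for all } v\subset u\},\qquad H_T(\mu)=\sum_{u\in T}H_u(\mu).$$

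No closure is taken in the last sum. An HOFD of $\eta\in L^2(\mu)$ is an identity $\eta=\sum_{u\in S}\eta_u$ with $\eta_u\in H^0_u(\mu)$.

The additional assumption of [3] is that the marginal densities satisfy

$$\rho\ge M\rho_u\rho_{u^c}\quad\text{for some }M>0\text{ and all }u\in S. \tag{C.2}$$

It yields Stone's inequality $\|\sum h_u\|^2\ge c\sum\|h_u\|^2$ for $h_u\in H_u^0(P)$. We do not assume (C.2).

### 2.2 Thick sets, rigid sets and linear systems

All sets are measurable and are considered up to null sets. A subset of $\Omega_v$ is identified with the cylinder above it. For $\Gamma\subseteq\Omega_u$ and $v\subseteq u$, the *shadow* $\pi_v\Gamma$ is the set of those $x_v$ at which the section of $\Gamma$ has positive $\nu_{u\setminus v}$-measure.

**Definition 1.** A set $G\subseteq\Omega_u$ is *$\gamma$-thick* if it is not null and if, for each $v\subseteq u$, its section at almost every point of $\pi_vG$ has measure at least $1-\gamma$. In particular, $\nu_u(G)\ge1-\gamma$.

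A set $\Gamma\subseteq\Omega_u$ is *$\theta$-rigid* if it is null, or if it carries a measure $\mu=\omega 1_\Gamma\nu_u$ with $0\le\omega\le1$ that has two properties. First, for each $v\subseteq u$, its marginal density $\mu_v$ is at least $\theta$ on $\pi_v\Gamma$. Second,

$$\Big\|\sum_{v\subseteq u}h_v\Big\|_\mu^2\ge\frac12\sum_{v\subseteq u}\|h_v\|^2_\mu\qquad\text{for all }h_v\in H_v^0(\mu). \tag{1}$$

The first step covers a thick set by rigid pieces.

**Proposition 1.** *Let $k,N\ge1$ and $\gamma\in(0,1/2)$. There are $L$ and $0<\sigma<\theta$, depending only on $k,N,\gamma$, with the following property. If $|u|=k$ and $\chi:\Omega_u\to\{1,\dots,N\}$ is measurable, there are at most $L$ sets $\Gamma_j\subseteq\Omega_u$ such that:*

1. *$\chi$ is constant on each $\Gamma_j$;*
2. *$\bigcup_j\Gamma_j$ is $\gamma$-thick;*
3. *$\Gamma_j\cap G$ is $\theta$-rigid for every $j$ and every $\sigma$-thick $G\subseteq\Omega_u$.*

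This gives a decomposition on each piece. These decompositions need not agree where the shadows of two pieces overlap. Making them agree is a linear problem in fewer variables, so we treat a class of problems that is stable under this reduction.

**Definition 2.** Let $\mathcal U\subseteq S$ be hierarchical and nonempty. A *system of complexity at most $N$ on $\mathcal U$* has at most $N$ unknowns $a$ and at most $N$ equations $e$, with types $t(a),t(e)\in\mathcal U$. It is the operator

$$(Df)_e=\sum_{a:\ t(a)\subseteq t(e)}m_{ea}(x_{t(e)})\,f_a(x_{t(a)}),\qquad f_a\in L^2(\nu_{t(a)}),$$

where the $m_{ea}$ are measurable functions with values in $\mathbb Z\cap[-N,N]$. For $G\subseteq\Omega$, we put $(D_Gf)_e=1_{\pi_{t(e)}G}\,(Df)_e$. Norms are those of the Hilbert direct sums.

**Lemma 1.** *Let $\gamma\in(0,1/2)$. There is $C=C(p,N,\gamma)$ such that every system of complexity at most $N$ admits a $\gamma$-thick set $G\subseteq\Omega$ with*

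$$\operatorname{dist}(f,\ker D_G)\le C\,\|D_Gf\|\qquad\text{for all }f.$$

### 2.3 The decomposition outside a small event

**Theorem 1.** *Let $p\ge1$, $\varepsilon\in(0,1/2]$ and $b\ge1$. There is $C=C(p,\varepsilon,b)\ge1$ with the following property. If $P$ satisfies (C.1) and $P(\rho>b)\le\varepsilon/4$, there is a set $B$ with $P(B)\ge1-\varepsilon$ such that, under $Q=P(\,\cdot\mid B)$:*

*(i) For every $T\subseteq S$, the space $H_T(Q)$ is closed, and each $F\in H_T(Q)$ can be written*

$$F=\sum_{u\in T}g_u,\qquad g_u\in H_u(Q),\qquad\sum_{u\in T}\|g_u\|_2^2\le C\|F\|_2^2. \tag{2}$$

*If $T$ is hierarchical, one can take $g_u\in H_u^0(Q)$.*

*(ii) There are linear maps $\eta\mapsto\eta_u$ on $L^1(Q)$ such that*

$$\eta(X)=\sum_{u\in S}\eta_u(X_u),\qquad \mathbb E_Q(\eta_u\mid X_v)=0\quad\text{for }v\subset u,$$

*and $\|\eta_u\|_q\le C\|\eta\|_q$ for all $u\in S$ and all $1\le q\le\infty$.*

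*A suitable $b$ exists for every law satisfying (C.1). If $\mathcal I(P)\le I$, one can take $b=\exp(4(I+1)/\varepsilon)$, so that $C$ depends only on $p$, $I$ and $\varepsilon$.*

The maps in (ii) are explicit once $B$ is known. Write

$$\mathbb E_u=\mathbb E_Q(\,\cdot\mid X_u),\qquad \Lambda_T=\sum_{u\in T}\mathbb E_u,\qquad \partial v=\{v\setminus i:i\in v\},$$

and let $\Lambda_T^+$ be the Moore–Penrose inverse of $\Lambda_T$. Start from $g_{\mathcal P}=\eta$ and set, by decreasing $|v|$,

$$g_v=\sum_{i\notin v}\mathbb E_v\,\Lambda^+_{\partial(v\cup i)}\,g_{v\cup i}\quad(v\ne\mathcal P),\qquad\eta_v=g_v-\Lambda_{\partial v}\Lambda_{\partial v}^+\,g_v\quad(v\in S). \tag{3}$$

Uniqueness cannot be required in general. Let $P$ be uniform on $[0,1]^2\cup[1,2]^2$. On every event of probability greater than $1/2$, the identity $1_{X_1>1}=1_{X_2>1}$ links two nonconstant main effects. Formula (3) selects one decomposition when such exact identities are present. For a positive density, they can be avoided.

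**Proposition 2.** *Assume (C.1) and $\rho>0$ $\nu$-a.e. For every $\varepsilon>0$, there is $B$ with $P(B)\ge1-\varepsilon$ such that every square integrable model has exactly one HOFD under $P(\,\cdot\mid B)$.*

We claim no bound in terms of $\mathcal I(P)$ for this second choice of $B$.

### 2.4 Generalized sensitivity indices

Let $Q$ be as in Theorem 1, and suppose that $0<V_Q(Y)<\infty$. With the terms given by (3), put

$$S_u=\frac{\operatorname{Cov}_Q(\eta_u,Y)}{V_Q(Y)},\qquad u\neq\emptyset.$$

This is the formula of [3], because terms with strictly nested index sets are uncorrelated.

**Corollary 1.** *These indices satisfy $\sum_{u\ne\emptyset}S_u=1$ and $|S_u|\le C$.*

Indeed, (3) gives no term with $u\ne\emptyset$ to a constant model. Applying (ii) to $Y-\mathbb E_QY$ therefore gives $V_Q(\eta_u)\le C^2V_Q(Y)$.

## 3 Examples of input distributions

The claims of this section are proved in Appendix C.

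### 3.1 A small event has to be removed

**Example 1.** Let $X_3$ be uniform on $(0,1)$, and let $X_1$ be an independent symmetric sign. Let $X_2=-X_1$ with conditional probability $X_3$, and $X_2=X_1$ otherwise. Then $0<\rho<2$. Yet the square integrable model $\eta=(X_1-X_2)/\sqrt{X_3}$ has no HOFD in $L^2(P)$.

### 3.2 The role of the density and of the information

**Example 2.** Let $(U_k,V_k)$ be a finite or infinite sequence of independent pairs of symmetric signs. Take $X_1=(U_k)_k$ and $X_2=(V_k)_k$. Suppose that, for some $n>45$, there are $n$ pairs with correlation $1-45/n$. If $P(B)\ge1/2$ and (2) holds under $P(\,\cdot\mid B)$ for $T=\{\{1\},\{2\}\}$, then $C\ge n/1440$.

With exactly $n$ pairs, $\mathcal I(P)\le n\log2$. So the constant must grow at least linearly with $I$.

Now take infinitely many pairs, with such a block for every $n>45$. Then (C.1) fails, and on every event of probability at least $1/2$ some square integrable model has no HOFD.

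### 3.3 Exponential constants for three inputs

**Example 3.** Let $P$ be uniform on the $3n+1$ points

$$(0,0,0),\qquad (k+1,k,k),\quad(k,k+1,k),\quad(k,k,k+1)\qquad(0\le k<n).$$

Then $\mathcal I(P)\le3\log(n+1)$. For $\varepsilon=1/(3n+2)$, inequality (2) forces $C\ge4^n/3$. Thus no bound polynomial in $I$ and $1/\varepsilon$ is possible for $p=3$.

## 4 Computation

### 4.1 The Gauss–Seidel algorithm

The Gauss–Seidel scheme is used in [3] for pairs of inputs. For a family $T=\{u_1,\dots,u_m\}$, it starts from $g_u=0$ and cyclically replaces $g_u$ by $\mathbb E_u(Y-\sum_{v\ne u}g_v)$. A classical argument on alternating projections (compare [18]) turns (2) into a rate.

**Corollary 2.** *Let $Q$ and $C$ be as in Theorem 1. Let $Y\in L^2(Q)$, and let $Y_T$ be its orthogonal projection on $H_T(Q)$. After $n$ cycles,*

$$\Big\|Y_T-\sum_{u\in T}g_u\Big\|_2^2\le\Big(1-\frac1{Cm^2}\Big)^n\|Y_T\|_2^2 .$$

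*Each $g_u$ also converges geometrically in $L^2(Q)$.*

### 4.2 Categorical inputs

A set $A\subseteq\{1,\dots,n\}^p$ is a factorial design with missing cells. It is also the set of top faces of a $p$-partite simplicial complex. Consider the $0/1$ matrix of the map

$$(f_i)_{i\le p}\longmapsto\Big(\sum_{i}f_i(x_{\mathcal P\setminus i})\Big)_{x\in A}.$$

Up to signs of columns, this design matrix is the top coboundary operator of the complex.

**Corollary 3.** *For all $p$ and $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for all $n$, one can delete at most $\varepsilon n^p$ points from any $A\subseteq\{1,\dots,n\}^p$ so that all nonzero singular values of the resulting matrix are at least $c\sqrt n$.*

This is Lemma 1 for uniform measures $\nu_i$ and the single equation $1_A\sum_if_i$.

## 5 Conclusions and perspectives

For inputs with a density, the existence and stability of the HOFD need no further assumption once an event of small probability is discarded. For a given number of inputs and a given discarded mass, the mutual information controls the constants.

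The result is structural. Our constant comes from iterated regularity lemmas and is far above the lower bounds of Section 3. The set $B$ is not canonical, and we do not claim that the indices converge as $\varepsilon\to0$. It would be useful to find the true order of the constant, and to construct $B$ from a sample.

## Appendix A. Covering by rigid sets

### A.1 Elementary facts

**(F1)** Shadows of a $\gamma$-thick set, and cylinders above it, are $\gamma$-thick. The intersection of a $\gamma$-thick set and a $\gamma'$-thick set is $(\gamma+\gamma')$-thick if $\gamma+\gamma'<1$. This follows from the definition and Fubini's theorem.

**(F2)** If the non-null sections of $\Gamma$ have measure greater than $\gamma$ and $G$ is $\gamma$-thick, then $\pi_v(\Gamma\cap G)=\pi_v\Gamma\cap\pi_vG$. Indeed, two sections whose measures add up to more than $1$ meet in positive measure.

**(F3)** Under (1), $H_v(\mu)=\bigoplus_{s\subseteq v}H_s^0(\mu)$. By induction, $\sum_{s\subset v}H_s=\sum_{s\subset v}H_s^0$. This space is closed by (1), and its orthogonal complement in $H_v$ is $H_v^0$.

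**Lemma 2.** *Let $|u|=k$, $\mu=\omega1_\Gamma\nu_u$ and $r=2^{-k-1}$. For incomparable $v,v'\subseteq u$, put $t=v\cap v'$. Assume that, for all such pairs and $\mu$-almost every $x_t$, the form*

$$(h,g)\mapsto\int h(x_v)\,g(x_{v'})\,\omega1_\Gamma\,d\nu_{u\setminus t}$$

*differs from a form of rank at most one by at most $r\|h\|\|g\|$. Here the norms are taken in $L^2(\omega1_\Gamma\nu_{u\setminus t})$, with $x_t$ fixed. Then (1) holds.*

*Proof.* Fix $x_t$ and normalize the measure on the section. The form is represented by a conditional expectation operator $K$, which fixes constants and preserves means.

Let $h\neq0$ be centered. Some nonzero combination $ah+c$ lies in the kernel of the operator of rank at most one. Hence

$$a^2\|Kh\|^2+c^2\le r^2(a^2\|h\|^2+c^2).$$

As $r<1$, this gives $a\ne0$ and $\|Kh\|\le r\|h\|$.

An element $h_v\in H_v^0(\mu)$ is centered on almost every such section, since $t\subset v$. Integrating in $x_t$ gives $|\langle h_v,h_{v'}\rangle_\mu|\le r\|h_v\|_\mu\|h_{v'}\|_\mu$. Terms with strictly nested indices are orthogonal. So $\|\sum h_v\|_\mu^2\ge(1-2^kr)\sum\|h_v\|_\mu^2$. ∎

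### A.2 Regular labellings

In the rest of Appendix A, $u$ is fixed, $|u|=k$, and $U$ is a random point with law $\nu_u$.

Let $\mathcal U$ be a nonempty hierarchical family of subsets of $u$. A *labelling* assigns to each nonempty $s\in\mathcal U$ a finite set $J_s$ and a Markov kernel $\varphi_s(j_s\mid x_s,j_{<s})$, where $j_{<s}=(j_t)_{\emptyset\ne t\subset s}$. It defines random labels $\xi=(\xi_s)$ in $J=\prod_sJ_s$ by

$$\mathbb P(\xi=j\mid U=x)=\omega_j(x):=\prod_s\varphi_s(j_s\mid x_s,j_{<s}).$$

The labelling is *$\tau$-regular* if there are probability vectors $d_s(\,\cdot\mid j_{<s})$ such that

$$\Big|\int\big(\varphi_s(j_s\mid x_s,j_{<s})-d_s(j_s\mid j_{<s})\big)\prod_{i\in s}b_i(x_{s\setminus i})\,d\nu_s\Big|\le\tau \tag{4}$$

for all $s$, all $j$ and all measurable $b_i$ with values in $[0,1]$.

**Lemma 3.** *Given $\mathcal U$, $N\ge1$, $\delta>0$ and a function $\tau:\mathbb N\to(0,1)$, there is $M_0$, depending only on these data, with the following property. For any measurable maps $\chi_s:\Omega_s\to\{1,\dots,N\}$, $\emptyset\ne s\in\mathcal U$, there are an integer $M\in[N,M_0]$, a $\tau(M)$-regular labelling with all $|J_s|\le M$, and maps $\psi_s$ such that*

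$$\mathbb P\big(\chi_s(U_s)=\psi_s(\xi_s)\text{ for all }s\big)\ge1-\delta .$$

*Proof.* We use induction on $|\mathcal U|$. There is nothing to prove for $\mathcal U=\{\emptyset\}$. Otherwise, let $s$ be maximal in $\mathcal U$, and let $f=(1_{\chi_s=c})_{c\le N}$, seen as a row vector.

*Step 1: energy increment.* We build finite $\sigma$-fields $\mathcal B_n$ on $\Omega_s$, starting from the trivial one, and put $f_n=\mathbb E(f\mid\mathcal B_n)$. To obtain $\mathcal B_{n+1}$, adjoin to $\mathcal B_n$ one subset of $\Omega_{s\setminus i}$ for each $i\in s$. Let $a_n$ be the supremum of $\|f_{n+1}-f_n\|_2$ over all such choices, and make a choice achieving at least $a_n/2$. Since $\|f\|_2=1$, we have $\sum_na_n^2\le4$.

For every $\mathcal B_n$-measurable $h$ with values in $[0,1]^N$,

$$\Big|\int\langle f-f_n,h\rangle\prod_{i\in s}b_i\,d\nu_s\Big|\le\sqrt N\,a_n. \tag{5}$$

For indicators $b_i$, this follows by conditioning on the $\sigma$-field that they generate with $\mathcal B_n$. The general case follows from $b_i=\int_0^11_{b_i>y}\,dy$.

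*Step 2: choice of two scales.* Let $M_0(n)$ be the bound given by the induction hypothesis for $(\mathcal U\setminus\{s\},2^nN,\delta/2,\tau)$. Put

$$c(n)=N^{-1/2}\min_{M\le M_0(n)}\tau(M),\qquad n_0=0,\qquad n_{l+1}=n_l+\lceil4/c(n_l)^2\rceil.$$

By orthogonality of the increments, some $l\le4N/\delta^2$ satisfies $\|f_{n_{l+1}}-f_{n_l}\|_2\le\delta/(2\sqrt N)$. Put $n=n_l$, which is bounded in terms of the data. Since $\sum_m a_m^2\le4$, there is $m\in[n,n_{l+1})$ with

$$a_m\le c(n),\qquad\|f_m-f_n\|_2\le\delta/(2\sqrt N). \tag{6}$$

*Step 3: the other labels.* For each nonempty $s\setminus i$, refine $\chi_{s\setminus i}$ by recording membership in the first $n$ sets chosen in $\Omega_{s\setminus i}$. The refined maps take at most $2^nN$ values. The induction hypothesis gives $M\in[2^nN,M_0(n)]$ and a $\tau(M)$-regular labelling of $\mathcal U\setminus\{s\}$.

On an event $\mathcal A$ of probability at least $1-\delta/2$, these labels give the values of all the refined maps. So there is a map $d$, with values in the probability vectors, such that $f_n(U_s)=d(\xi_{<s})$ on $\mathcal A$.

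*Step 4: the last label.* For probability vectors $y,z$, a maximal coupling provides a stochastic matrix $\kappa^{y,z}$ with

$$y\kappa^{y,z}=z,\qquad \sum_cy_c(1-\kappa_{cc}^{y,z})=\tfrac12|y-z|_1.$$

Take $J_s=\{1,\dots,N\}$, let $\psi_s$ be the identity, and set

$$\varphi_s(\,\cdot\mid x_s,j_{<s})=f(x_s)\,\kappa^{f_m(x_s),\,d(j_{<s})}.$$

For fixed $j_{<s}$ we have $\varphi_s-d=(f-f_m)\kappa^{f_m,d}$, and the matrix is $\mathcal B_m$-measurable. So (5) and (6) give (4) with $\tau(M)$. Finally, conditioning on $\mathcal B_m$,

$$\mathbb P\big(\mathcal A,\ \xi_s\ne\chi_s(U_s)\big)\le\mathbb E\sum_c1_{\chi_s=c}\big(1-\kappa_{cc}^{f_m,f_n}\big)=\tfrac12\,\mathbb E|f_m-f_n|_1\le\delta/2 .\qquad∎$$

### A.3 Approximate commutation and cleaning

Fix a $\tau$-regular labelling of all subsets of $u$. For $v,v'\subseteq u$, let $\tilde\omega_j$ be obtained from $\omega_j$ by replacing $\varphi_s$ with $d_s$ whenever $s$ is contained neither in $v$ nor in $v'$. Thus $\tilde\omega_j$ is a function of $x_v$ times a function of $x_{v'}$. For $f,g$ with values in $[0,1]$,

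$$\Big|\int(\omega_j-\tilde\omega_j)\,f(x_v)\,g(x_{v'})\,d\nu_u\Big|\le2^k\tau. \tag{7}$$

To see this, make the replacements one at a time, by decreasing $|s|$. When $\varphi_s$ is replaced, each remaining factor omits some coordinate of $s$. So (4) applies for each fixed $x_{u\setminus s}$.

Consider the $\ell=3^k$ pairs $\alpha=(v,w)$ with $v\subseteq w\subseteq u$. They are ordered by componentwise inclusion, and $\alpha\wedge\beta$ denotes componentwise intersection. Let $\mathcal F_\alpha$ be generated by $U_v$ and $(\xi_s)_{s\subseteq w}$, and let $\Pi_\alpha$ be the conditional expectation given $\mathcal F_\alpha$. Put $e=2^k|J|\tau$.

**Lemma 4.** *If $f$ is $\mathcal F_\alpha$-measurable with values in $[0,1]$, then $\mathbb E|\Pi_\beta f-\Pi_{\alpha\wedge\beta}f|\le8e$.*

*Proof.* Let $\alpha=(v,w)$ and $\beta=(v',w')$. Let $\tilde{\mathbb P}$ be the law of $(U,\xi)$ defined by the weights $\tilde\omega_j$.

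Sum out, from the largest sets downwards, the labels $\xi_s$ with $s$ contained neither in $w$ nor in $w'$. Each remaining factor of the density depends only on the variables of $\mathcal F_\alpha$, or only on those of $\mathcal F_\beta$. Hence, under $\tilde{\mathbb P}$, these two $\sigma$-fields are conditionally independent given their common variables, which generate $\mathcal F_{\alpha\wedge\beta}$.

Let $\tilde f$ be a version of $\tilde{\mathbb E}(f\mid\mathcal F_{\alpha\wedge\beta})$ with values in $[0,1]$. For $\mathcal F_\beta$-measurable $g$ with values in $[0,1]$, we have $\tilde{\mathbb E}[(f-\tilde f)g]=0$. Applying (7) to $f$ and to $\tilde f$ gives $|\mathbb E[(f-\tilde f)g]|\le2e$. Therefore $\mathbb E|\Pi_\beta f-\tilde f|\le4e$. Applying $\Pi_{\alpha\wedge\beta}$ gives $\mathbb E|\Pi_{\alpha\wedge\beta}f-\tilde f|\le4e$, and the result follows. ∎

**Lemma 5.** *Let $R$ be an event and $\lambda\in(0,1)$. There are events $Z\supseteq R$ and $Z'$ such that*

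$$\mathbb P(Z)\le\ell\lambda^{-2k-1}\,\mathbb P(R),\qquad\mathbb P(Z')\le8\ell^2\lambda^{-2k-1}e,$$

*and, almost surely outside $Z\cup Z'$,*

$$\Pi_\beta1_Z\le2\ell\lambda\qquad\text{for all }\beta. \tag{8}$$

*Proof.* For $\alpha=(v,w)$, put $t_\alpha=\lambda^{2k+1-|v|-|w|}$ and $Z_\alpha=\{\Pi_\alpha1_R>t_\alpha\}$. For $\alpha=(u,u)$, we take the version $Z_\alpha=R$. Let

$$Z=\bigcup_\alpha Z_\alpha,\qquad Z'=\bigcup_{\alpha,\beta}\big\{\Pi_\beta\Pi_\alpha1_R-\Pi_{\alpha\wedge\beta}1_R>\lambda^{2k+1}\big\}.$$

The two probability bounds follow from Markov's inequality and Lemma 4.

Now work outside $Z\cup Z'$. If $\alpha\le\beta$, then $\Pi_\beta1_{Z_\alpha}=1_{Z_\alpha}=0$. Otherwise $\lambda^{2k+1}\le t_{\alpha\wedge\beta}\le\lambda t_\alpha$, so that

$$\Pi_\beta1_{Z_\alpha}\le\frac{\Pi_\beta\Pi_\alpha1_R}{t_\alpha}\le\frac{t_{\alpha\wedge\beta}+\lambda^{2k+1}}{t_\alpha}\le2\lambda .$$

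Summing over $\alpha$ gives (8). ∎

When each $J_s$ is a single point, we may take $\tau=0$, and $Z'$ is null. With $\lambda=\sigma/(2\ell)$, the complement of $Z$ is then $\sigma$-thick as soon as it is not null. This proves:

**(F4)** For each $\sigma\in(0,1)$ there is $\zeta_k(\sigma)>0$ such that every subset of $\Omega_u$ of measure at most $\zeta_k(\sigma)$ is disjoint from some $\sigma$-thick set.

### A.4 Proof of Proposition 1

*Step 1: parameters.* Put

$$\lambda=\frac{\gamma\,2^{-k}}{20\ell},\qquad\delta=\frac{\lambda^{2k+1}}{8\ell},\qquad\theta_M=\frac{\delta}{2^kM^{2^k}},\qquad\sigma_M=\lambda\theta_M .$$

Choose $\tau(M)\in(0,1)$ so small that

$$M^{2^k}\tau(M)\left(\frac{2^{k+3}\ell^2}{\lambda^{2k+1}\theta_M}+\frac{2^{3k+2}}{\sigma_M^4}\right)\le\zeta_k(\sigma_M). \tag{9}$$

Apply Lemma 3 to all subsets of $u$, with $\chi_u=\chi$ and the other maps constant. We obtain $M\le M_0(k,N,\gamma)$ and a $\tau(M)$-regular labelling with $|J|\le M^{2^k}$.

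Let $\omega_{j,v}=\int\omega_j\,d\nu_{u\setminus v}$, and consider the event

$$R=\{\chi(U)\ne\psi_u(\xi_u)\}\cup\bigcup_{v\subseteq u}\{\omega_{\xi,v}(U_v)<\theta_M\}.$$

Then $\mathbb P(R)\le\delta+2^k|J|\theta_M\le2\delta$. Take $Z$ and $Z'$ from Lemma 5, seen as subsets of $\Omega_u\times J$. We have $\mathbb P(Z)\le1/4$.

*Step 2: exceptional sections.* Fix $j$ and incomparable $v,v'$. Put $t=v\cap v'$, and write $y=x_{v\setminus t}$ and $z=x_{v'\setminus t}$. The kernel $\Delta_{x_t}(y,z)=\omega_{j,v\cup v'}-\tilde\omega_j$ is bounded by $1$ in absolute value. The fourth power of its operator norm, between $L^2(\nu_{v\setminus t})$ and $L^2(\nu_{v'\setminus t})$, is at most the sum of the fourth powers of its singular values. This sum is

$$\Phi(x_t)=\int\Delta_{x_t}(y,z)\,\Delta_{x_t}(y,z')\,\Delta_{x_t}(y',z)\,\Delta_{x_t}(y',z'),$$

where $y,y',z,z'$ are integrated against the product measures.

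For fixed $y',z'$, the last three factors form a product $f(x_v)g(x_{v'})$ with $|f|,|g|\le1$. Splitting into positive and negative parts, (7) gives $\int\Phi\,d\nu_t\le2^{k+2}\tau(M)$.

Let $W$ be the set of those $x$ such that $\Phi(x_t)>\sigma_M^4$ for some $j,v,v'$, or $(x,j)\in Z'\setminus R$ for some $j$. Since $\omega_j\ge\theta_M$ outside $R$, we get from (9)

$$\nu_u(W)\le\frac{4^k|J|\,2^{k+2}\tau(M)}{\sigma_M^4}+\frac{\mathbb P(Z')}{\theta_M}\le\zeta_k(\sigma_M).$$

By (F4), there is a $\sigma_M$-thick set $G_1$ disjoint from $W$. Define

$$\Gamma_j=\{x\in G_1:(x,j)\notin Z\},\qquad j\in J.$$

For $x\in\Gamma_j$, the point $(x,j)$ lies outside $R\cup Z\cup Z'$. Hence $\chi=\psi_u(j_u)$ on $\Gamma_j$, which is the first assertion. Also $\omega_j\ge\theta_M$ on $\Gamma_j$, so (8) holds at $(x,j)$ for $\nu_u$-almost every $x\in\Gamma_j$.

*Step 3: the union is thick.* Let $G_0=\bigcup_j\Gamma_j$. We have

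$$\{U\notin G_0\}\subseteq\{U\notin G_1\}\cup Z,$$

so $G_0$ is not null. Take $x\in\Gamma_j$ and $\beta=(v,v)$. Given $\mathcal F_\beta$, the law of $U_{u\setminus v}$ is still $\nu_{u\setminus v}$. By (8), the section of the complement of $G_0$ at $x_v$ has measure at most $\sigma_M+2\ell\lambda\le\gamma$.

*Step 4: rigidity.* Let $G$ be $\sigma_M$-thick, and suppose that $\Gamma=\Gamma_j\cap G$ is not null. Put $\mu=\omega_j1_\Gamma\nu_u$.

On $\pi_v\Gamma$ we have $\omega_{j,v}\ge\theta_M$. Using (8) with $\beta=(v,u)$, and the thickness of $G_1$ and $G$, we obtain there

$$\int\omega_j1_{\Gamma^c}\,d\nu_{u\setminus v}\le2\ell\lambda\,\omega_{j,v}+2\sigma_M\le4\ell\lambda\,\omega_{j,v}.$$

Since $4\ell\lambda\le1/2$, it follows that, on $\pi_v\Gamma$,

$$\mu_v\ge\theta_M/2,\qquad\int\omega_j1_{\Gamma^c}\,d\nu_{u\setminus v}\le8\ell\lambda\,\mu_v. \tag{10}$$

We now check the hypothesis of Lemma 2. Fix $x_t\in\pi_t\Gamma$, and extend $h(x_v)$ and $g(x_{v'})$ by zero outside the shadows of $\Gamma$. With all integrals taken against $\nu_{u\setminus t}$,

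$$\int hg\,\omega_j1_\Gamma=\int hg\,\tilde\omega_j+\int hg\,\Delta_{x_t}-\int hg\,\omega_j1_{\Gamma^c}.$$

The first form on the right has rank at most one. Since $\Gamma$ avoids $W$, the second is bounded by $\sigma_M(2/\theta_M)\|h\|\|g\|=2\lambda\|h\|\|g\|$. The third is bounded by $8\ell\lambda\|h\|\|g\|$, by Cauchy–Schwarz and (10). As $10\ell\lambda\le2^{-k-1}$, Lemma 2 shows that $\Gamma$ is $(\theta_M/2)$-rigid.

The proposition follows with $L=M_0^{2^k}$, $\theta=\theta_{M_0}/2$ and $\sigma=\sigma_{M_0}$. ∎

## Appendix B. Generalized decomposition

### B.1 Proof of Lemma 1

We use induction on $|\mathcal U|$, for all $N$ and $\gamma$ at once. The symbol $\lesssim$ hides constants depending only on $p,N,\gamma$. If $\mathcal U=\{\emptyset\}$, then $D$ is one of finitely many integer matrices, and $G=\Omega$ works.

Otherwise, let $u$ be maximal in $\mathcal U$. Write $f=(y,z)$, where $y$ is the vector of unknowns of type $u$. Let $z_v$ be the vector of unknowns of type $v\neq u$. By maximality, $y$ occurs only in the equations of type $u$. These equations form the vector

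$$(Df)_u=A(x_u)\,y+\sum_{v\subset u}A_v(x_u)\,z_v .$$

*Step 1: elimination of $y$.* The map $x_u\mapsto(A,(A_v)_v)$ takes a bounded number of values. Apply Proposition 1 to it, with $\gamma/2$. We get sets $\Gamma_j$, their union $G_0$, and constants $L,\theta,\sigma$. Let $A^j,A_v^j$ be the values of the matrices on $\Gamma_j$.

For each possible value of $A$, fix an integer matrix whose kernel is the range of that value. Call $K^j$ the matrix attached to $A^j$. Its size and entries are bounded in terms of $N$. Put $g_v^j(z)=K^jA_v^jz_v$. Then

$$K^j(Df)_u=\sum_{v\subset u}g_v^j(z)\qquad\text{on }\Gamma_j. \tag{11}$$

*Step 2: a system on $\mathcal U\setminus\{u\}$.* The new system $D'$ has the unknowns $z$, and new vector unknowns $h^j_{v,s}$ of type $s$, for $s\subseteq v\subset u$. Its equations are:

- (a) $1_{\pi_{w\cap u}G_0}\,(Df)_e$, of type $w$, for each old equation $e$ of type $w\ne u$;
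- (b) $1_{\pi_v\Gamma_j}\big(g_v^j(z)-\sum_{s\subseteq v}h^j_{v,s}\big)$, of type $v$, for each $j$ and each $v\subset u$;
- (c) $1_{\pi_s\Gamma_j}\sum_{v:\,s\subseteq v\subset u}h^j_{v,s}$, of type $s$, for each $j$ and each $s\subset u$.

Its complexity is bounded in terms of $p,N,\gamma$. The induction hypothesis gives a $\min(\sigma,\gamma/2)$-thick set $G'\subseteq\Omega$ for which the lemma holds for $D'$. Put

$$G=G_0\cap G',\qquad \Gamma_j'=\Gamma_j\cap\pi_uG'.$$

By (F1), $G$ is $\gamma$-thick and $\pi_uG'$ is $\sigma$-thick. So each $\Gamma_j'$ is $\theta$-rigid, with some measure $\mu^j$. The set $\Gamma_j$ is itself $\theta$-rigid, so its non-null sections have measure at least $\theta>\sigma$. By (F2),

$$\pi_wG=\pi_{w\cap u}G_0\cap\pi_wG',\qquad\pi_v\Gamma_j'=\pi_v\Gamma_j\cap\pi_vG',\qquad\pi_uG=\bigcup_j\Gamma_j'. \tag{12}$$

*Step 3: from $D$ to $D'$.* Fix $f=(y,z)$. Applying (F3) to each coordinate, write

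$$g_v^j(z)=\sum_{s\subseteq v}h^j_{v,s}\quad\text{on }\pi_v\Gamma_j',$$

where the coordinates of $h^j_{v,s}$ lie in $H_s^0(\mu^j)$. Extend $h^j_{v,s}$ by zero outside $\pi_s\Gamma_j'$. It is square integrable for $\nu_s$, because $\mu_s^j\ge\theta$ on that shadow.

We evaluate $D'_{G'}(z,h)$ using (12). The terms (a) are coordinates of $D_Gf$. The terms (b) vanish. For the terms (c), inequality (1) and identity (11) give

$$\theta\sum_s\Big\|1_{\pi_s\Gamma_j'}\sum_vh_{v,s}^j\Big\|^2\le\sum_s\Big\|\sum_vh^j_{v,s}\Big\|^2_{\mu^j}\le2\Big\|\sum_vg_v^j(z)\Big\|_{\mu^j}^2\lesssim\|D_Gf\|^2 .$$

Thus $\|D'_{G'}(z,h)\|\lesssim\|D_Gf\|$. By the choice of $G'$, there is $(z^0,h^0)\in\ker D'_{G'}$ with $\|z-z^0\|\lesssim\|D_Gf\|$.

*Step 4: back to $D$.* Equations (b) and (c) for $(z^0,h^0)$ imply $\sum_vg_v^j(z^0)=0$ on $\Gamma_j'$. So $\sum_vA_vz_v^0$ belongs to the range of $A$ at almost every point of $\pi_uG$. Let $A^+$ be the pointwise Moore–Penrose inverse, which is bounded in terms of $N$. Set

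$$y^0=y-1_{\pi_uG}\,A^+\Big(Ay+\sum_vA_vz_v^0\Big).$$

Then $(y^0,z^0)$ satisfies the equations of type $u$ on $\pi_uG$. By (a) and (12), it satisfies the other equations on the corresponding shadows of $G$. Hence $(y^0,z^0)\in\ker D_G$. Finally,

$$Ay+\sum_vA_vz_v^0=(Df)_u+\sum_vA_v(z_v^0-z_v),$$

so $\|y-y^0\|\lesssim\|D_Gf\|+\|z-z^0\|\lesssim\|D_Gf\|$. ∎

### B.2 Proof of Theorem 1

Since $x\log x\ge-1$, we have $\int\log^+\!\rho\,dP\le\mathcal I(P)+1$. Markov's inequality then justifies the stated value of $b$. Below, all constants depend only on $p,\varepsilon,b$.

*Step 1: the set $B$.* Let $B_0=\{\varepsilon/4\le\rho\le b\}$, so that $P(B_0)\ge1-\varepsilon/2$. Apply Proposition 1 to the two-valued map $1_{B_0}$, with $\gamma=\varepsilon/(4b)$. Let $B_1$ be the union of the pieces contained in $B_0$. Then $\nu(B_0\setminus B_1)\le\gamma$.

Consider the system on $S$ with an unknown $f_{T,u}$ of type $u$ for each pair $u\in T\subseteq S$, and with one equation

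$$1_{B_1}\sum_{u\in T}f_{T,u}$$

of type $\mathcal P$ for each $T$. Its complexity depends only on $p$. Lemma 1 provides a $\min(\sigma,\gamma)$-thick set $G$. Put $B=B_1\cap G$. Then

$$P(B)\ge1-\varepsilon/2-2b\gamma=1-\varepsilon.$$

The set $B$ is a union of $\theta$-rigid sets, so its non-null sections have measure at least $\theta$. The density $\rho^Q$ of $Q$ lies in $[\varepsilon/4,2b]$ on $B$. Its marginal densities therefore vanish outside $\pi_vB$ and satisfy

$$a:=\varepsilon\theta/4\le\rho_v^Q\le2b\qquad\text{on }\pi_vB. \tag{13}$$

*Step 2: closedness.* By (13), an element of $H_u(Q)$, extended by zero outside $\pi_uB$, belongs to $L^2(\nu_u)$. So any $F\in H_T(Q)$ is the restriction to $B$ of a sum $\sum_{u\in T}f_{T,u}$. Set the other unknowns to zero, and subtract the nearest element of $\ker D_G$. Lemma 1 and (13) then give (2), with some constant $C_1\ge1$. In particular, the sum map from $\bigoplus_{u\in T}H_u(Q)$ to $L^2(Q)$ has closed range.

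For $F\in H_T(Q)$, written as in (2),

$$\|F\|_2^2=\sum_{u\in T}\langle\mathbb E_uF,g_u\rangle\le\langle\Lambda_TF,F\rangle^{1/2}\,C_1^{1/2}\,\|F\|_2. \tag{14}$$

The self-adjoint operator $\Lambda_T$ vanishes on $H_T(Q)^\perp$. So for every $T$, its spectrum lies in $\{0\}\cup[1/C_1,\infty)$.

*Step 3: bounds in $L^q$.* Let $\bar{\mathbb E}_v$ denote conditional expectation under $\nu$. We have $\mathbb E_v\phi=\bar{\mathbb E}_v(\rho^Q\phi)/\rho_v^Q$ and $\bar{\mathbb E}_s\bar{\mathbb E}_u=\bar{\mathbb E}_{s\cap u}$. With (13), this gives

$$\mathbb E_s\mathbb E_u\phi\le(2b/a)^2\,\mathbb E_{s\cap u}\phi\qquad\text{for }\phi\ge0. \tag{15}$$

We now allow complex functions. Let $|\eta|\le1$, $|z|=1/(2C_1)$ and $\psi=(\Lambda_T-z)^{-1}\eta$. For $s\in S$, put $T_s=\{u\in T:u\supseteq s\}$. Then

$$(\Lambda_{T_s}-z)\psi=\eta-\sum_{u\in T\setminus T_s}\mathbb E_u\psi=:R_s .$$

By Step 2, $(\Lambda_{T_s}-z)^{-1}$ has norm at most $2C_1$ on $L^2(Q)$. It commutes with multiplication by the indicator of any event determined by $X_s$. Hence $\mathbb E_s|\psi|^2\le4C_1^2\,\mathbb E_s|R_s|^2$ almost surely. Jensen's inequality and (15) yield

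$$\mathbb E_s|\psi|^2\le C_2\Big(1+\sum_{t\subset s}\mathbb E_t|\psi|^2\Big),$$

since $s\cap u\subset s$ for $u\in T\setminus T_s$. By induction on $|s|$, all these conditional expectations are bounded by a constant. Taking $s=\mathcal P$ gives $\|\psi\|_\infty\le C_3$.

The average of $(x-z)^{-1}$ over the circle $|z|=1/(2C_1)$ equals $1/x$ for $x\ge1/C_1$, and $0$ for $x=0$. So $\Lambda_T^+$ is the average of the resolvents $(\Lambda_T-z)^{-1}$, and it has norm at most $C_3$ on $L^\infty(Q)$. Being self-adjoint, it extends to $L^1(Q)$ with the same bound. By the Riesz–Thorin theorem, this bound holds on every $L^q(Q)$.

*Step 4: the decomposition.* By Step 3, the maps (3) are linear and bounded on $L^q(Q)$, uniformly in $q$. Let $\eta\in L^2(Q)$. The operator $\Lambda_{\partial v}\Lambda^+_{\partial v}$ is the orthogonal projection on $H_{\partial v}(Q)$, and $g_v\in H_v(Q)$. Hence $\eta_v\in H_v^0(Q)$. Moreover,

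$$\sum_{u\in S}(g_u-\eta_u)=\sum_{u\in S}\sum_{i\in u}\mathbb E_{u\setminus i}\,\Lambda^+_{\partial u}\,g_u=\sum_{v\ne\mathcal P}g_v .$$

So $\sum_u\eta_u=g_{\mathcal P}=\eta$. By density, the identities in (ii) extend to $L^1(Q)$.

The same recursion, run on the subsets of a set $w$, decomposes any element of $H_w(Q)$ into terms of $H_v^0(Q)$, $v\subseteq w$, with a bound of the same kind. Applying it to each summand of (2) gives the last assertion of (i). ∎

### B.3 Proof of Proposition 2

Choose $\sigma$ so small that $\sigma/(1-\sigma)\le2^{-p-1}$ and that sets of $\nu$-measure at most $\sigma$ have $P$-measure at most $\varepsilon$. For $b$ large, (F4) gives a $\sigma$-thick set $B\subseteq\{1/b\le\rho\le b\}$. Then $P(B)\ge1-\varepsilon$.

Let $\mu=1_B\nu$. For $h,g$ vanishing outside the shadows of $B$, Cauchy–Schwarz shows that the form of Lemma 2 differs from the rank-one form $\int hg\,d\nu_{\mathcal P\setminus t}$ by at most $\frac{\sigma}{1-\sigma}\|h\|\|g\|$. So $\mu$ satisfies (1).

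The spaces $H_v$ are the same for $\mu$ and for $Q=P(\,\cdot\mid B)$, with equivalent norms. By (F3), each $\sum_{s\subset v}H_s$ is closed. Successive orthogonal projections in $L^2(Q)$ then give an HOFD.

Suppose that $\sum_vh_v=0$, where the $h_v\in H_v^0(Q)$ are not all zero. Take $v$ maximal with $h_v\ne0$. No other term has a component in $H_v^0(\mu)$, so $h_v$ has none either. Thus $h_v\in\sum_{s\subset v}H_s$. It is also orthogonal to this space in $L^2(Q)$, which is a contradiction. ∎

## Appendix C. Examples and computation

*Proof of Example 1.* We have $\mathbb E\eta^2=4$. The functions $\eta1_{X_3>1/n}$ belong to $H_{13}+H_{23}$ and converge to $\eta$ in $L^2(P)$. So the top term of any HOFD vanishes, and

$$\eta=f(X_1,X_3)+g(X_2,X_3)+h(X_1,X_2)$$

with square integrable terms. For almost every $x_3$, this identity holds at all four values of $(x_1,x_2)$. Multiplying by $x_1$ and averaging over these values gives

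$$x_3^{-1/2}=\tfrac12\big(f(1,x_3)-f(-1,x_3)\big)+\text{constant}.$$

Since $X_1$ and $X_3$ are independent, the right side belongs to $L^2(0,1)$. The left side does not. ∎

*Proof of Example 2.* The argument adapts the bound of Bogdanov and Mossel [1] on common random bits. Let $r=1-45/n$, and let $U,V\in\{-1,1\}^n$ be the block with correlation $r$. We use the two-function hypercontractive inequality [14]: for subsets $A,A'$ of the cube with uniform measures $a,a'$,

$$P(U\in A,\ V\in A')\le(aa')^{1/(1+r)}.$$

Suppose that $C<n/1440$, so that $4C(1-r)<1/8$. Under $Q=P(\,\cdot\mid B)$, we have $\|U_k-V_k\|_2^2\le4(1-r)$. By (2),

$$U_k-V_k=g_k(X_1)-h_k(X_2)\quad\text{on }B,\qquad\|g_k\|_2^2\le1/8.$$

The vectors $\Phi(X_1)=(\operatorname{sign}(U_k-g_k))_{k\le n}$ and $\Psi(X_2)=(\operatorname{sign}(V_k-h_k))_{k\le n}$ agree on $B$, where we set $\operatorname{sign}0=1$. Also $Q(\Phi_k\ne U_k)\le1/8$. By Markov's inequality, with $P$-probability at least $1/4$, we have $\Phi=\Psi$ and the Hamming distance from $\Phi$ to $U$ is at most $n/4$.

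Condition on the pairs outside the block. For $z\in\{-1,1\}^n$, let $A_z$ be the set of values of $U$ that are within distance $n/4$ of $z$ and give $\Phi=z$. Let $A_z'$ be the set of values of $V$ that give $\Psi=z$. Each of the two families is disjoint, and Hoeffding's inequality gives $a_z\le e^{-n/8}$. The conditional probability of the event above is therefore at most

$$\sum_z(a_za_z')^{1/(1+r)}\le e^{-n(1-r)/32}\sum_z\sqrt{a_za_z'}\le e^{-45/32}<\frac14,$$

which is a contradiction.

If there is a block for every $n$, no finite $C$ works. By the open mapping theorem, $H_1(Q)+H_2(Q)$ is not closed. A function in its closure but outside it has no HOFD. By Theorem 1, such a law cannot satisfy (C.1). ∎

*Proof of Example 3.* The mutual information is at most the sum of the marginal entropies. Each point has mass greater than $\varepsilon$, so $Q=P$. The function $F=1_{\{(0,0,0)\}}$ equals $\frac13\sum_i(-2)^{X_i}$, so it is additive.

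Take any representation $F=\sum_ig_i(X_i)$, and put $s_k=\sum_ig_i(k)$. Then $s_0=1$. Adding the three equations at level $k$ gives $s_{k+1}=-2s_k$. Hence

$$\sum_i\|g_i\|_2^2\ge\frac{s_n^2}{3(3n+1)}=\frac{4^n}{3}\,\|F\|_2^2 .\qquad∎$$

*Proof of Corollary 2.* The error $r=Y_T-\sum_ug_u$ belongs to $H_T(Q)$. An update adds $\mathbb E_ur$ to $g_u$ and replaces $r$ by $r-\mathbb E_ur$. Let $r_0,\dots,r_m$ be the errors along one cycle, and put

$$d=\|r_0\|_2^2-\|r_m\|_2^2=\sum_{l=1}^m\|r_l-r_{l-1}\|_2^2.$$

Since $\mathbb E_{u_l}r_l=0$, we have $\|\mathbb E_{u_l}r_0\|_2^2\le\|r_0-r_l\|_2^2\le md$. By (14), $\|r_0\|_2^2\le Cm^2d$, which is the stated contraction. The increments of $g_u$ are bounded in norm by the errors, so they decay geometrically. ∎
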